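\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\operatorname{St}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Fb}{\mathbf F}
\newcommand{\hb}{\mathbf h}
\newcommand{\cF}{\mathcal F}
\newcommand{\sD}{\mathsf D}
\newcommand{\sg}{\mathsf g}
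\newcommand{\sS}{\mathsf S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\plados}{\textsc{Plados}\xspace}

\title{The Exact Rate of Decentralized Stochastic Landing\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landing methods let a network optimize over the Stiefel manifold without
matrix factorizations. For the decentralized stochastic landing algorithm
\plados with $n$ nodes, batch size $b$, variance $\sigma^2$ and heterogeneity
$\xi^2$, Li and Hu proved the rate
$O(\sigma/\sqrt{nbK}+(n\xi^2)^{1/3}/K^{2/3}+n^2/K)$ after $K$ iterations,
assuming bounded stochastic gradients and a uniform spectral gap. We prove
that the same algorithm attains $O(\sigma/\sqrt{nbK}+H^{2/3}/K^{2/3}+\tau/K)$
for every spectral gap $\delta>0$, from a neighborhood whose size does not
depend on the network. Here $\tau$ is the mixing time and
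$H\le\xi/\delta+\sigma/\sqrt{b\delta}$ is explicit. Bounded gradients can be
replaced by a $q$th moment of the noise, at the cost of a term of order
$(nK)^{1/q}/K$. Lower bounds for constant stepsizes show that every term is
necessary. On well-connected networks the transient before linear speedup is
therefore $\Theta(n^3)$, where $O(n^5)$ was known, as soon as $q\ge4$. It is
$\Theta(n^{(q+2)/(q-2)})$ for $2<q<4$, and for $q=2$ adding nodes slows the
method down. Clipping each step at a fixed length restores the $O(n^3)$
transient under finite variance alone.
\end{abstract}

\section{Introduction}

Principal component analysis, matrix completion and other tasks with
orthogonality constraints are often solved by $n$ nodes that keep their own
data and exchange messages only with their neighbors. The common model is
\begin{equation}
 \min_{X\in\St(p,r)}f(X):=\frac1n\sum_{i=1}^nf_i(X),\qquad
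 \St(p,r):=\{X\in\R^{p\times r}:X^\top X=I_r\},
 \label{eq:problem}
\end{equation}
where node $i$ sees only stochastic gradients of $f_i$.

\citet{LiHu2026} proposed \plados for this problem. It is decentralized SGD
with a fixed cubic correction that pulls each local matrix toward the
manifold, and it needs one communication round per iteration. If the
stochastic gradients are almost surely bounded and the spectral gap $\delta$
is bounded below, they show that the average squared Riemannian gradient norm
is
\begin{equation}
 O\!\left(\frac{\sigma}{\sqrt{nbK}}+\frac{(n\xi^2)^{1/3}}{K^{2/3}}
 +\frac{n^2}{K}\right).
 \label{eq:old}
\end{equation}
The first term, which expresses linear speedup, dominates after about $n^5$
iterations.

Their proof contracts the joint consensus and feasibility error at every
step, in the Frobenius norm of all $n$ matrices stacked together. The
nonlinearity must then be smaller than $\delta$. This restricts the analysis
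to a tube of radius $O(\delta)$ and to stepsizes $O(\delta^2/\sqrt n)$, and the
gradient bound is what keeps the iterates in that tube. Some powers of $n$ in
\eqref{eq:old} come from simplified estimates, but these three restrictions
are part of the method of proof.

How fast is decentralized landing really, and which of these restrictions
does the algorithm need? We determine its worst-case rate. With bounded noise,
the leading terms are those known for Euclidean decentralized SGD, and the
initial neighborhood need not shrink with the network. With unbounded noise,
the cubic correction creates one further term, and the number of finite
moments decides whether linear speedup occurs.

\subsection{Related Work}

\paragraph{Decentralized optimization in Euclidean space.}
Linear speedup of decentralized SGD is due to \citet{Lian2017}.
\citet{Koloskova2020} gave rates with explicit dependence on the gap, and
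\citet{Takezawa2026} replaced the gap in the noise term by an average over
the spectrum. Our noise parameter $\kappa$ is a nodewise version of that
average. Heterogeneity measures that depend on the topology appear in
\citet{LeBars2023}. Clipped decentralized SGD under heavy-tailed noise is
analyzed by \citet{Armacki2026}. Algorithms with accelerated multi-round
gossip have shorter transients than decentralized SGD \citep{Yuan2022}. None
of these results covers a nonconvex constraint.

\paragraph{Retraction-based decentralized optimization on manifolds.}
DRSGD \citep{Chen2021} has linear speedup from a neighborhood of constant
size, but it assumes bounded gradients and uses a retraction and order
$\delta^{-1}\log n$ communication rounds in each iteration.
\citet{Zhao2024} combine multi-round consensus with gradient tracking and
growing batches. \citet{DengHu2025} use one round, clipping and recursive
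momentum. They obtain the rate $O(K^{-2/3})$ under the additional hypothesis
of mean-square smooth samples, with a stepsize cap that decays polynomially
in $n$ and $1/\delta$.

\paragraph{Retraction-free optimization on the Stiefel manifold.}
Landing was introduced by \citet{Ablin2022}. Its stochastic versions stay
near the manifold through a safeguarded stepsize \citep{Ablin2023} or by
assumption \citep{Vary2024}. \citet{Song2025} prove linear speedup with a
central server. The closest work, and the only earlier analysis of \plados
that we know, is \citet{LiHu2026}. Table~\ref{tab:compare} compares it with
ours.

\begin{table}[t]
\caption{Guarantees for \plados. The last column is for uniformly gapped
networks and problem constants of order one. Its lower bounds are for constant
stepsizes and self-weights bounded below.}
\label{tab:compare}
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
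\begin{tabular}{lllll}
\toprule
Analysis & Noise & Initial radius & Stepsize & Transient\\
\midrule
\citet{LiHu2026} & bounded & $O(\delta)$, whole stack & $O(\delta^2/\sqrt n)$ & $O(n^5)$\\
This paper & bounded & constant, per node & $O(1/\tau)$ & $\Theta(n^3)$\\
This paper & $q>2$ moments & constant, per node & also $O((nK)^{-1/q})$ &
 $\Theta(n^{\max\{3,\frac{q+2}{q-2}\}})$\\
This paper & variance & constant, per node & also $O((nK)^{-1/2})$ & no speedup\\
This paper, clipped & variance & constant, per node & $O(1/\tau)$ & $O(n^3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \textbf{A convex barrier for landing.} One convex function is decreased
both by averaging and by the landing map. It bounds the total displacement
caused by landing, and it gives linear convergence of the penalty-only scheme
from a radius independent of $n$, $\delta$, $p$ and $r$.

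\item \textbf{A faster rate under weaker assumptions.} We remove the factor
$n^{1/3}$ from \eqref{eq:old}, shorten the transient from $n^5$ to $n^3$, and
make all network dependence explicit. The stepsize cap rises to order
$1/\tau$, which is at least of order $\delta/\log n$. The result covers every
nonincreasing schedule and unbounded noise.

\item \textbf{Matching lower bounds.} On each network with self-weights
bounded below, our rate is the best that any constant stepsize achieves, once
$K$ exceeds an explicit threshold. The cap $1/\tau$ is also necessary in
general.
\end{itemize}

\section{Problem Formulation and \plados}

Throughout, $\norm\cdot$ is the Frobenius norm, $\sym(A)=(A+A^\top)/2$, and
\[
 P_XU=U-X\sym(X^\top U),\qquad \nu(X)=\norm{X^\top X-I_r}.
\]
For $Q\in\St$ we have $\grad f(Q)=P_Q\nabla f(Q)$. A stack
$\Xb=(X_1,\dots,X_n)$ has mean $\widehat X$. We write $\bar X$ for a nearest
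point of $\St$ to $\widehat X$, and $\bar\Xb=\one\otimes\bar X$. Matrices of
size $n\times n$, such as $J=\one\one^\top/n$, act on stacks blockwise. For
stacks and for vectors in $\R^n$ we use
\[
 |\Xb|_1=\frac1n\sum_i\norm{X_i},\qquad |\Xb|_\infty=\max_i\norm{X_i}.
\]
For $*\in\{1,\infty\}$ and $\nu(\Xb)=(\nu(X_i))_i$, the joint consensus and
feasibility error is
\[
 D_*(\Xb)=|\Xb-J\Xb|_*+8|\nu(\Xb)|_*.
\]

\subsection{Assumptions}

Let $\cF_k$ be the history before the samples of iteration $k$. Node $i$
computes a mini-batch gradient $U_{i,k}$ at $X_{i,k}$ and sets
$S_{i,k}=P_{X_{i,k}}U_{i,k}$. Put $g_i(X)=P_X\nabla f_i(X)$ and
$G_{i,k}=g_i(X_{i,k})$.

\begin{assumption}[Regularity and oracle]
\label{ass:oracle}
There are $R\in(0,1/40]$, $G>0$ and $L\ge G/R$ with the following properties.
On the tube $\mathcal T=\{X:\dist(X,\St)\le R\}$, each $g_i$ is $L$-Lipschitz
and bounded by $G$. For $Q,Q'\in\St$,
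\begin{equation}
 f(Q')\le f(Q)+\ip{\grad f(Q)}{Q'-Q}+\tfrac L2\norm{Q'-Q}^2.
 \label{eq:chord}
\end{equation}
Given $\cF_k$, the $U_{i,k}$ are independent across nodes. If
$X_{i,k}\in\mathcal T$, then
\[
 \E[S_{i,k}\mid\cF_k]=G_{i,k},\quad
 \E[\norm{S_{i,k}-G_{i,k}}^2\mid\cF_k]\le\sigma_b^2:=\frac{\sigma^2}b,\quad
 \E[\norm{U_{i,k}}^2\mid\cF_k]\le G^2.
\]
\end{assumption}

This follows from Assumption~2.1 of \citet{LiHu2026} after shrinking the tube
and enlarging $L$. Their almost-sure bound on $U_{i,k}$ has become a second
moment. Since $P_X$ is nonexpansive on $\mathcal T$ (Lemma~\ref{lem:cost}),
we may and do assume $\sigma_b\le G$.

\begin{assumption}[Heterogeneity]
For $Q\in\St$, the stack $\hb(Q)=(\grad f_i(Q)-\grad f(Q))_i$ satisfies
$n^{-1}\sum_i\norm{h_i(Q)}^2\le\xi^2$.
\end{assumption}

\begin{assumption}[Network]
\label{ass:network}
We have $n\ge2$. The mixing matrix $W$ is symmetric and doubly stochastic,
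with gap $\delta:=1-\norm{W-J}_2>0$.
\end{assumption}

The network enters our bounds through a mixing time, a noise response and a
heterogeneity response:
\begin{gather*}
 \tau=\min\Big\{t\ge1:\max_i\sum_j|(W^t-J)_{ij}|\le\tfrac14\Big\},\qquad
 \kappa=\frac1n\sum_i\Big(\sum_{t\ge0}\sum_j(W^t-J)_{ij}^2\Big)^{1/2},\\
 \zeta=\sup_{Q\in\St}\Big|\sum_{t\ge0}W^t\hb(Q)\Big|_1,\qquad
 H=\zeta+\kappa\sigma_b.
\end{gather*}
In both norms $|\cdot|_*$, the matrix $W$ is nonexpansive and $W^t-J$ has
operator norm at most $1/4$ for $t\ge\tau$. Cauchy--Schwarz and the spectral
theorem give
\[
 \tau\le\Big\lceil\frac{\log(4\sqrt n)}\delta\Big\rceil,\qquad
 \zeta\le\frac\xi\delta,\qquad
 \frac12\le\kappa^2\le\frac1n\sum_{j\ge2}\frac1{1-\lambda_j(W)^2}\le\frac1\delta,
\]
where the lower bound on $\kappa$ comes from the term $t=0$.

\subsection{The \plados algorithm}

The landing map is $\phi(X)=X-\frac13X(X^\top X-I_r)$, and $\Phi$ applies it
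to each block. Algorithm~\ref{alg} with $\theta=\infty$ is exactly the method
of \citet{LiHu2026}. We call the version with finite $\theta$ \emph{clipped}.

\begin{algorithm}[H]
\caption{\plados with optional clipping}
\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $W$, initial stack $\Xb_0$, stepsizes $\alpha_k$,
step length $\theta\in(0,\infty]$
\For{$k=0,\dots,K-1$, at each node $i$}
\State sample $U_{i,k}$ and set $S_{i,k}=P_{X_{i,k}}U_{i,k}$
\State let $V_{i,k}$ be the projection of $\alpha_kS_{i,k}$ onto
 $\{V:\norm V\le\theta\}$
\State send $\phi(X_{i,k})$ to the neighbors and set
 $X_{i,k+1}=\sum_jw_{ij}\phi(X_{j,k})-V_{i,k}$
\EndFor
\end{algorithmic}
\end{algorithm}

For the whole network, one iteration reads
\begin{equation}
 \Xb_{k+1}=W\Phi(\Xb_k)-\Vb_k.
 \label{eq:update}
\end{equation}

\section{Convergence Analysis}

We first compare \eqref{eq:update} with linear gossip over an interval of any
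length. We then group the iterations into blocks, each of which acts as one
inexact gradient step, and sum over the blocks. The proofs are in
Appendices~\ref{app:geometry}--\ref{app:rates}.

\subsection{Penalty-only scheme and its linear convergence}

For $Q\in\St$ define the barrier
\[
 \psi_Q(X)=\norm{X-Q}^2+\nu(X).
\]

\begin{lemma}[Convex barrier]
\label{lem:barrier}
The function $\psi_Q$ is convex on $\R^{p\times r}$. If
$\norm{X-Q}\le1/40$, then
\[
 \psi_Q(\phi(X))\le\psi_Q(X)-\tfrac12\nu(X),\qquad
 \norm{\phi(X)-X}\le\tfrac12\nu(X),\qquad
 \norm{\phi(X)-Q}\le2\norm{X-Q}.
\]
\end{lemma}

Thus Jensen's inequality controls the barrier under averaging, and landing
lowers the barrier by at least the distance that it moves the point. Neither
fact involves the spectral gap. This is a discrete counterpart of the use of
squared distance as a subsolution for harmonic maps with small range
\citep{HKW1977}.

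Consider \eqref{eq:update} with arbitrary $\Vb_s$, and let $Q=\bar X_0$.
Define vectors $u_s,\omega_s\in\R^n$ and two accumulated quantities by
\begin{equation}
\begin{gathered}
 u_{i,s}=\norm{X_{i,s}-Q},\qquad
 \omega_{i,s}=\big[\psi_Q(X_{i,s+1})-\psi_Q(X_{i,s+1}+V_{i,s})\big]_+,\\
 \Fb_t=\sum_{s<t}W^{t-1-s}\Vb_s,\qquad B_t=\sum_{s<t}W^{t-1-s}\omega_s.
\end{gathered}
\label{eq:defs}
\end{equation}
The stack $-\Fb_t$ is the response of linear gossip to the steps, and $B_t$
records how much the steps raise the barrier.

\begin{lemma}[Comparison with linear gossip]
\label{lem:compare}
Suppose $|u_s|_\infty\le1/40$ for all $s<t$. Then, for $*\in\{1,\infty\}$,
\begin{align}
 |\Xb_t-\one\otimes Q+\Fb_t|_*&\le3D_*(\Xb_0)+|B_t|_*,
 \label{eq:compare-a}\\
 D_*(\Xb_t)&\le\tfrac45D_*(\Xb_0)+10|B_t|_*+|(I-J)\Fb_t|_*
 \qquad\text{if }t\ge\tau.
 \label{eq:compare-b}
\end{align}
\end{lemma}

\begin{theorem}[Linear convergence from a constant radius]
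\label{thm:penalty}
If $\Xb_{t+1}=W\Phi(\Xb_t)$ and $D_\infty(\Xb_0)\le1/160$, then
$D_*(\Xb_t)\le(4/5)^{\lfloor t/\tau\rfloor}D_*(\Xb_0)$ for all $t\ge\tau$ and
$*\in\{1,\infty\}$.
\end{theorem}

\subsection{One-block descent}
\label{sec:blocks}

Fix $q\in[2,\infty)$. Let $c_q\le1/(5120q)$ be a positive constant, to be
fixed in Appendix~\ref{app:rates}, and set
\begin{equation}
 \theta=\frac R{2560q},\qquad \eta=\frac{c_q}L,\qquad\text{so that}\qquad
 \eta G\le c_qR\le\frac\theta2.
 \label{eq:scales}
\end{equation}
In this subsection we study the clipped algorithm with this $\theta$, under
Assumptions~\ref{ass:oracle}--\ref{ass:network}. The initial stack is
deterministic with $D_\infty(\Xb_0)\le R/4$. The stepsizes are positive and
nonincreasing with $\alpha_0\le\eta/\tau$. To define the process everywhere,
we set $U_{i,k}=S_{i,k}=G_{i,k}=0$ if $X_{i,k}\notin\mathcal T$. By
Lemma~\ref{lem:tube}, this convention is never used on the events below.

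Let $k_0=0$, and let $k_{m+1}$ be the first index with
$\sum_{k_m\le k<k_{m+1}}\alpha_k\ge\eta$. The last block is cut at the horizon,
so that $k_M<K=k_{M+1}$. The stepsizes in any block sum to at most $2\eta$.
For $m<M$ they sum to at least $\eta$, and the block has at least $\tau$
iterations. For $k_m<t\le k_{m+1}$ put
\[
 \ell_{i,t}=\sum_{s=k_m}^{t-1}\sum_j(W^{t-1-s})_{ij}\norm{V_{j,s}}.
\]
For $0\le t\le K$, let $\Omega_t\in\cF_t$ be the event that
$\ell_{i,t'}\le R/640$ for all $i$ and all $1\le t'\le t$.

\begin{lemma}[Tube invariance]
\label{lem:tube}
For $k_m\le t\le k_{m+1}$, we have $\max_i\norm{X_{i,t}-\bar X_{k_m}}\le R$ on
$\Omega_t$. Moreover,
$\Prob(\Omega_K^c)\le nK\big(e\alpha_0\sigma_b/(2\theta)\big)^q$.
\end{lemma}

For a scalar random variable write
$[Y]_t=(\E[1_{\Omega_t}Y^2])^{1/2}$. This seminorm is nonincreasing in $t$.
Define
\[
 \sD_m=[D_1(\Xb_{k_m})]_{k_m},\quad
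 \sg_m=\big[\norm{\grad f(\bar X_{k_m})}\big]_{k_m},\quad
 \beta_m=\alpha_{k_m}H+\sigma_b\Big(\frac1n\sum_{k_m\le k<k_{m+1}}\alpha_k^2\Big)^{1/2}.
\]

\begin{lemma}[Stochastic block recursion]
\label{lem:block}
Let $Q=\bar X_{k_m}$, $k_m\le t\le k_{m+1}$ and
$A_t=\sum_{k_m\le s<t}\alpha_s$. Then
\begin{align}
 \big[\,|\Xb_t-\one\otimes(Q-A_t\grad f(Q))|_1\big]_t
 &\le4\sD_m+17c_q\eta\sg_m+8\beta_m,
 \label{eq:block-a}\\
 \sD_{m+1}&\le\tfrac9{10}\sD_m+170c_q\eta\sg_m+80\beta_m\qquad(m<M).
 \label{eq:block-b}
\end{align}
\end{lemma}

The maximum norm is used only to keep the iterates in the tube. All errors
are measured in the average norm $|\cdot|_1$, which is why no power of $n$ is
lost. By \eqref{eq:block-a}, the next lemma applies to each block.

\begin{lemma}[Inexact descent]
\label{lem:descent}
Let $Q\in\St$ and $0<A\le1/(10L)$. If $Q'$ is a nearest point of $\St$ to
$Q-A\grad f(Q)+E$, then
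\[
 f(Q')\le f(Q)-\frac A2\norm{\grad f(Q)}^2+\frac5A\norm E^2.
\]
\end{lemma}

\subsection{Error accumulation and rates}

We bound stationarity, consensus and feasibility together through
\[
 \Gamma_k=\norm{\grad f(\bar X_k)}^2+L^2|\Xb_k-\bar\Xb_k|_1^2.
\]
Let $\Delta=f(\bar X_0)-\min_{\St}f$ and
$\mathcal E_0=\Delta+LD_1(\Xb_0)^2+L\alpha_0^2H^2$.

\begin{theorem}[Main stochastic bound]
\label{thm:main}
For every $q\in[2,\infty)$ there are $c_q,C_q>0$, depending only on $q$, such
that the following holds. Suppose that
Assumptions~\ref{ass:oracle}--\ref{ass:network} hold, that $\Xb_0$ is
deterministic with $D_\infty(\Xb_0)\le R/4$, and that the stepsizes are
positive and nonincreasing with $\alpha_0\le c_q/(L\tau)$. In each case below
there is an event $\Omega$ on which all iterates up to time $K$ lie in
$\mathcal T$, and
\begin{equation}
 \sum_{k<K}\alpha_k\E[1_\Omega\Gamma_k]\le C_q\Big(\mathcal E_0
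 +\frac{L\sigma^2}{nb}\sum_{k<K}\alpha_k^2+L^2H^2\sum_{k<K}\alpha_k^3\Big),
 \qquad \mathcal E_0\le\Delta+LR^2.
 \label{eq:main}
\end{equation}
\begin{enumerate}
\item[(i)] For \plados with $\norm{U_{i,k}}\le G$ almost surely in the tube,
 $\Prob(\Omega)=1$, and one may take $q=2$.
\item[(ii)] For \plados with
 $\E[\norm{S_{i,k}-G_{i,k}}^q\mid\cF_k]\le\sigma_q^q$ in the tube,
 $\Prob(\Omega^c)\le nK(C_q\alpha_0\sigma_q/R)^q$.
\item[(iii)] For clipped \plados with $\theta=R/(2560q)$ and no further
 assumption, $\Prob(\Omega^c)\le nK(C_q\alpha_0\sigma_b/R)^q$.
\end{enumerate}
\end{theorem}

Case (i) is the setting of Theorem~3.7 of \citet{LiHu2026}. There the
coefficient of $\sum_k\alpha_k^3$ is $n(\xi^2+\sigma_b^2)$ times a constant
that depends on $\delta$. Here it is
$H^2\le2\xi^2/\delta^2+2\sigma_b^2/\delta$ times a constant independent of the
network. Our initial condition holds whenever all nodes start within $R/80$
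of one feasible point. We have not optimized numerical constants, so on small,
well-connected networks the earlier radius and cap can be larger than ours by
a constant factor.

\begin{corollary}[Diminishing stepsizes]
\label{cor:dim}
In case (i), the schedule $\alpha_k=\alpha_0/\sqrt{k+1}$ gives
\[
 \min_{k<K}\E\Gamma_k\le\frac{C_2}{\sqrt K}\Big(\frac{\mathcal E_0}{\alpha_0}
 +\frac{L\alpha_0\sigma^2(1+\log K)}{nb}+3L^2\alpha_0^2H^2\Big).
\]
\end{corollary}

For a known horizon, with the convention $1/0=\infty$, take
\[
 \alpha_K=\min\Big\{\frac{c_q}{L\tau},\ \frac1\sigma\sqrt{\frac{nb}K},\
 \frac1{(H^2K)^{1/3}}\Big\}.
\]

\begin{corollary}[Linear speedup]
\label{cor:rate}
In cases (i) and (iii), the constant stepsize $\alpha_K$ gives
\begin{equation}
 \frac1K\sum_{k<K}\E[1_\Omega\Gamma_k]
 =O\!\left(\frac\sigma{\sqrt{nbK}}+\frac{H^{2/3}}{K^{2/3}}+\frac\tau K\right).
 \label{eq:rate}
\end{equation}
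In case (iii) with $q=10$ and $K\ge n^2$, we have $\Prob(\Omega^c)=O(1/K)$. In
case (ii), for $\epsilon\in(0,1)$, the stepsize
$\min\{\alpha_K,\frac R{C_q\sigma_q}(\frac\epsilon{nK})^{1/q}\}$ gives
$\Prob(\Omega^c)\le\epsilon$ and \eqref{eq:rate} with the additional term
$\sigma_q(nK/\epsilon)^{1/q}/K$. The implied constants depend only on
$q,L,R$ and an upper bound on $\Delta$.
\end{corollary}

On uniformly gapped networks, \eqref{eq:rate} becomes
\[
 O\!\left(\frac\sigma{\sqrt{nbK}}+\frac{(\xi^2+\sigma^2/b)^{1/3}}{K^{2/3}}
 +\frac{\log n}K\right).
\]
This implies \eqref{eq:old}, because
$(\sigma_b/K)^{2/3}\le\sigma_b/\sqrt{nK}+n/K$. On a general network the first
term of \eqref{eq:rate} dominates once
$K\ge n^3H^4/\sigma_b^6+n\tau^2/\sigma_b^2$. For example, a ring with weights
$1/3$ has $\tau=O(n^2)$ and $\kappa^2=O(n)$. Its stepsize cap improves from
order $n^{-9/2}$ to $n^{-2}$. With homogeneous data its transient is $O(n^5)$,
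which is the Euclidean bound of \citet{Takezawa2026}.

\section{Lower Bounds}

The lower bounds already hold on the circle $\St(2,1)$. Fix a network with
$w_{ii}\ge w_0>0$ for all $i$, an exponent $q\in[2,\infty]$, a noise level
$\sigma\in(0,1]$, and a heterogeneity profile $h\in[-1,1]^n$ with zero sum.
Put $\zeta_h=|\sum_{t\ge0}W^th|_1$ and $H=\zeta_h+\kappa\sigma$.

Let $\mathcal P$ be the class of problems on $\St(2,1)$ with $C^2$ objectives
and a common feasible starting point that satisfy $\zeta\le\zeta_h$ and
Assumption~\ref{ass:oracle} with $R=1/40$, $G=1$, $L=40$ and $b=1$. If
$q<\infty$ we also require case (ii) of Theorem~\ref{thm:main} with
$\sigma_q=\sigma$. If $q=\infty$ we require case (i).

We say that a constant stepsize \emph{achieves accuracy $\mathsf r$} if, for
every problem in $\mathcal P$, there is an event $\Omega$ of probability at
least $0.95$ on which all iterates of \plados up to time $K$ have norm below
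$5$, and for which
\[
 \frac1K\sum_{k<K}\E\big[1_\Omega\norm{\grad f(\bar X_k)}^2\big]\le\mathsf r.
\]
Let $\mathcal R_K$ be the infimum of the accuracies achieved by stepsizes
$\alpha>0$. No cap is imposed on $\alpha$.

\begin{theorem}[Exact rate]
\label{thm:lower}
For every $K\ge\tau^3/H^2$,
\[
 \mathcal R_K=\Theta\!\left(\min\left\{1,\ \frac\sigma{\sqrt{nK}}
 +\frac{H^{2/3}}{K^{2/3}}+\frac{\sigma(nK)^{1/q}}K\right\}\right),
\]
with constants that depend only on $q$ and $w_0$. Moreover, if $q<\infty$,
$w_0\ge2/3$ and $\alpha\sigma\ge5(nK)^{-1/q}$, then for some problem in
$\mathcal P$ the iterates diverge to infinity with probability at least
$1-1/e$.
\end{theorem}

Consider a uniformly gapped family with fixed $w_0$ and $\sigma=1$. Then
$H=\Theta(1)$, and the theorem applies from $K=O(\log^3n)$ onward. For $q>2$,
the horizon beyond which $\mathcal R_K=O(1/\sqrt{nK})$ has order
\[
 n^{\max\{3,\,(q+2)/(q-2)\}}.
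\]
Four moments are thus exactly what is needed to match the transient for
bounded noise. For $q=2$ we get
$\mathcal R_K=\Theta(\min\{1,\sqrt{n/K}\})$, which increases with $n$. The
cause is that a single large sample at a single node enters the unstable
region of the cubic map. Explicit Euler schemes with superlinear drift fail
through a similar mechanism \citep{HJK2011}. Theorem~\ref{thm:main}(iii)
shows that clipping removes this obstruction.

The remaining term $\tau/K$ and the stepsize cap cannot be improved in general
either.

\begin{proposition}[The cap is necessary]
\label{prop:cap}
Let $n$ be even, $\delta\in(0,1/2]$ and $W=(1-\delta)I+\delta J$, so that
$\tau=\Theta(1/\delta)$. For every constant stepsize $\alpha>0$ there is a
problem on $\St(2,1)$ with the above $R,G,L$, with $\sigma=\xi=0$ and with
$D_\infty(\Xb_0)\le R/4$, on which \plados has
$K^{-1}\sum_{k<K}\norm{\grad f(\bar X_k)}^2\ge c\min\{1,\tau/K\}$ for a
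numerical $c>0$. If $\alpha\ge4\delta$, the left side is at least $c$ for all
$K$.
\end{proposition}

\section{Conclusion}

A convex barrier reduces decentralized landing to linear gossip plus an error
whose total size is controlled without the spectral gap. This yields the exact
worst-case rate of \plados, a transient of order $n^3$ on well-connected
networks, and the moment conditions under which linear speedup holds. The
lower bounds concern this algorithm, constant stepsizes and the averaged
gradient criterion. They do not apply to methods with tracking, momentum or
accelerated gossip. The exact rate on an individual network for
$K<\tau^3/H^2$ remains open.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\section*{Reproducibility Statement}
The paper reports no experiments. All results are proved in
Appendices~\ref{app:geometry}--\ref{app:lower}.

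\appendix

\section{Geometric estimates}
\label{app:geometry}

Every singular value $s$ satisfies $|s-1|\le|s^2-1|$, so
$\dist(X,\St)\le\nu(X)$. Averaging
$\dist(\widehat X,\St)\le\norm{\widehat X-X_i}+\nu(X_i)$ over $i$ then gives
\begin{equation}
 |\Xb-\bar\Xb|_*\le2|\Xb-J\Xb|_*+|\nu(\Xb)|_*.
 \label{eq:u0}
\end{equation}

\subsection{The barrier and the cost of a step}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
By duality for the Frobenius norm,
\[
 \psi_Q(X)=\max_{A=A^\top,\ \norm A\le1}
 \big\{\tr\big(X(I+A)X^\top\big)-2\ip XQ+r-\tr A\big\}.
\]
Each function in braces is convex because $I+A\succeq0$. Hence $\psi_Q$ is
convex.

Let $u=\norm{X-Q}\le1/40$, $N=X^\top X-I$ and $\nu=\norm N$. Then
$\norm X_2\le1.025$ and $\nu\le2.025u\le0.051$, so
\[
 \norm{\phi(X)-X}=\tfrac13\norm{XN}\le0.35\nu\le u.
\]
This proves the last two claims. It also gives
$\norm{\phi(X)-Q}^2\le u^2+3u\cdot0.35\nu\le u^2+0.1\nu$. Finally,
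\[
 \phi(X)^\top\phi(X)-I=(I-N/3)^2(I+N)-I=\tfrac13N-\tfrac59N^2+\tfrac19N^3,
\]
so $\nu(\phi(X))\le0.4\nu$. Adding the last two bounds proves the first claim.
\end{proof}

\begin{lemma}
\label{lem:cost}
If $X\in\mathcal T$, then $\norm{P_XU}\le\norm U$ for all $U$. In the notation
\eqref{eq:defs}, if $|u_s|_\infty\le R$, then Algorithm~\ref{alg} satisfies
\begin{align}
 \omega_{i,s}&\le3\norm{V_{i,s}}\qquad\text{whenever }\norm{V_{i,s}}\le R,
 \label{eq:cost-a}\\
 \omega_{i,s}&\le8\alpha_s\norm{U_{i,s}}\big(u_{i,s}+(Wu_s)_i\big)+2\norm{V_{i,s}}^2.
 \label{eq:cost-b}
\end{align}
\end{lemma}

\begin{proof}
The map $U\mapsto X\sym(X^\top U)$ is self-adjoint and positive semidefinite,
with norm at most $\norm X_2^2\le2$. Hence $P_X$ has spectrum in $[-1,1]$.

Drop the indices $i,s$ from $X,U,V$, and let $Z=\sum_jw_{ij}\phi(X_{j,s})$.
Lemma~\ref{lem:barrier} gives $\norm{Z-Q}\le2(Wu_s)_i\le2R$. Expanding both
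terms of $\psi_Q(Z-V)$ gives
\[
 \omega_{i,s}\le2\norm{Z-Q}\norm V+2\norm{\sym(Z^\top V)}+2\norm V^2.
\]
If $\norm V\le R$, this is at most $(2+10R)\norm V$, which proves
\eqref{eq:cost-a}.

Next, $V$ is a multiple of $\alpha_sP_XU$ by a factor in $[0,1]$, and
\[
 \sym(X^\top P_XU)=-\sym\big((X^\top X-I)\sym(X^\top U)\big).
\]
Therefore $\norm{\sym(X^\top V)}\le2.1u_{i,s}\alpha_s\norm U$. Also
$\norm{\sym((Z-X)^\top V)}\le(2(Wu_s)_i+u_{i,s})\alpha_s\norm U$. These two
bounds and $\norm V\le\alpha_s\norm U$ give \eqref{eq:cost-b}.
\end{proof}

\subsection{Comparison with linear gossip}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
For $t=0$ the claim follows from \eqref{eq:u0}, so let $t\ge1$. Put
$\psi_s=(\psi_Q(X_{i,s}))_i$ and $\nu_s=\nu(\Xb_s)$. Jensen's inequality and
Lemma~\ref{lem:barrier} give, entrywise,
\[
 \psi_{s+1}\le W(\psi_s-\tfrac12\nu_s)+\omega_s\qquad(s<t).
\]
Since $W$ has nonnegative entries, we can iterate:
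\begin{equation}
 \psi_t+\Lambda_t\le W^t\psi_0+B_t,\qquad
 \Lambda_t:=\frac12\sum_{s<t}W^{t-s}\nu_s.
 \label{eq:budget}
\end{equation}
Let $d=|\Xb_0-J\Xb_0|_*$ and $v=|\nu_0|_*$, so that $|u_0|_*\le2d+v$ by
\eqref{eq:u0}. We have $\psi_0\le u_0/40+\nu_0$, $\psi_t\ge\nu_t\ge0$ and
$\Lambda_t\ge\frac12W^t\nu_0$. Thus \eqref{eq:budget} implies
\[
 |\Lambda_t|_*\le v+\frac{2d+v}{40}+|B_t|_*,\qquad
 |\nu_t|_*\le\frac v2+\frac{2d+v}{40}+|B_t|_*.
\]
Unrolling \eqref{eq:update} gives
\[
 \Xb_t=W^t\Xb_0-\Fb_t+\sum_{s<t}W^{t-s}\big(\Phi(\Xb_s)-\Xb_s\big).
\]
By Lemma~\ref{lem:barrier}, block $i$ of the last sum has norm at most
$\Lambda_{i,t}$. The left side of \eqref{eq:compare-a} is therefore at most
$|u_0|_*+|\Lambda_t|_*\le3(d+8v)+|B_t|_*$. For $t\ge\tau$,
\begin{align*}
 D_*(\Xb_t)&\le\tfrac14d+|(I-J)\Fb_t|_*+2|\Lambda_t|_*+8|\nu_t|_*\\
 &\le\tfrac34d+\tfrac{25}4v+10|B_t|_*+|(I-J)\Fb_t|_*.
\end{align*}
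Since $\frac34d+\frac{25}4v\le\frac45(d+8v)$, this proves
\eqref{eq:compare-b}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Here $\Fb_t=0$ and $B_t=0$. Induction with \eqref{eq:compare-a} gives
$|u_t|_\infty\le3D_\infty(\Xb_0)\le1/40$ for all $t$. Hence
\eqref{eq:compare-b} applies to any initial interval of length at least
$\tau$, and the hypothesis on $D_\infty$ holds again at its end. Split $[0,t]$
into $\lfloor t/\tau\rfloor$ intervals of length at least $\tau$.
\end{proof}

\section{Stochastic recursion and one-block descent}
\label{app:stochastic}

We work in the setting of Section~\ref{sec:blocks} and write $c=c_q$. Put
$Y_{i,s}=\norm{V_{i,s}-\alpha_sG_{i,s}}$. By \eqref{eq:scales},
$\norm{\alpha_sG_{i,s}}\le\theta/2$, so clipping fixes this matrix. Projection
onto a ball is nonexpansive, and hence
\begin{equation}
 Y_{i,s}\le\min\{2\theta,\ \alpha_s\norm{S_{i,s}-G_{i,s}}\},\qquad
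 \E[Y_{i,s}^2\mid\cF_s]\le\alpha_s^2\sigma_b^2.
 \label{eq:Y}
\end{equation}

\subsection{Tube invariance}

We use the following consequence of \citet[Theorem~1.6]{Freedman1975}. Suppose
martingale differences are bounded by $B$ in absolute value and their
conditional variances sum to at most $v$. Then their sum exceeds $x>0$ with
probability at most $(ev/(Bx))^{x/B}$. Combining such a bound with truncation
follows \citet{FukNagaev1971}.

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
We show by induction that $D_\infty(\Xb_{k_m})\le R/4$ on $\Omega_{k_m}$.
Assume this for $m$, and apply Lemma~\ref{lem:compare} with time origin $k_m$.
Let $k_m\le t\le k_{m+1}$. Work on $\Omega_t$, and suppose $|u_s|_\infty\le R$
for $k_m\le s<t$. For these $s$ we have
$\norm{V_{i,s}}\le\ell_{i,s+1}\le R$. Thus $|\Fb_t|_\infty\le R/640$ and, by
\eqref{eq:cost-a}, $|B_t|_\infty\le3R/640$. Now \eqref{eq:compare-a} gives
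\[
 |u_t|_\infty\le\frac{3R}4+\frac{4R}{640}\le R.
\]
Induction on $t$ proves the first claim in block $m$. If $m<M$, then on
$\Omega_{k_{m+1}}$ inequality \eqref{eq:compare-b} gives
$D_\infty(\Xb_{k_{m+1}})\le R/5+32R/640=R/4$. This completes the induction.

For the probability bound, fix $i$ and $t$, and put $x=R/1280=2q\theta$. Then
\[
 \ell_{i,t}\le2\eta G+\sum_{s=k_m}^{t-1}\sum_j(W^{t-1-s})_{ij}Y_{j,s}.
\]
By \eqref{eq:Y}, the conditional means of the terms in the double sum add up
to at most $2\eta\sigma_b\le2\eta G$. Since $4\eta G\le x$, the event
$\ell_{i,t}>2x$ forces the centered sum to exceed $x$. Order the centered
terms by $s$ and then by $j$. Conditional independence makes them martingale
differences. They are bounded by $2\theta$, and their conditional variances
sum to at most $2\eta\alpha_0\sigma_b^2\le x\alpha_0\sigma_b$. Freedman's
bound gives
$\Prob(\ell_{i,t}>R/640)\le(e\alpha_0\sigma_b/(2\theta))^q$. A union bound over
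the $nK$ pairs $(i,t)$ finishes the proof.
\end{proof}

\subsection{The block recursion}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Relabel time so that the block starts at $0$, keeping the same events, and
drop the index $m$. Let $a\le\eta$ be the first stepsize of the block. Let
$\Sigma\le2\eta a$ be the sum of its squared stepsizes, so that
$\beta=a\zeta+a\kappa\sigma_b+\sigma_b\sqrt{\Sigma/n}$. Put
\[
 u^*=\max_t\big[\,|u_t|_1\big]_t\le R,\qquad
 \Fb_t'=\Fb_t-A_t\,\one\otimes\grad f(Q),
\]
where $t$ ranges over the block, endpoints included. By Lemma~\ref{lem:tube},
Lemmas~\ref{lem:compare} and~\ref{lem:cost} apply on $\Omega_t$.

\emph{Step 1: the linear response.} With $\hb=\hb(Q)$, split
\begin{align*}
 V_{i,s}-\alpha_s\grad f(Q)
 &=\alpha_sh_i+\alpha_s\big(G_{i,s}-g_i(Q)\big)\\
 &\quad+\big(\E[V_{i,s}\mid\cF_s]-\alpha_sG_{i,s}\big)
 +\big(V_{i,s}-\E[V_{i,s}\mid\cF_s]\big).
\end{align*}
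We bound the four contributions to $[\,|\Fb_t'|_1]_t$ in order.

Write $\hb=(I-W)\mathbf Z$ with $\mathbf Z=\sum_{j\ge0}W^j\hb$, so that
$|\mathbf Z|_1\le\zeta$. For $t\ge1$, summation by parts gives
\[
 \sum_{s<t}\alpha_sW^{t-1-s}\hb=\alpha_{t-1}\mathbf Z-aW^t\mathbf Z
 +\sum_{s=1}^{t-1}(\alpha_{s-1}-\alpha_s)W^{t-s}\mathbf Z.
\]
The stepsizes are nonincreasing, so the first contribution is at most
$2a\zeta$. The second is at most $2\eta Lu^*=2cu^*$.

For the third, the inequality $(z-\theta/2)_+\le z^2/(2\theta)$ gives
\[
 \norm{V_{i,s}-\alpha_sS_{i,s}}=(\alpha_s\norm{S_{i,s}}-\theta)_+
 \le\frac{\alpha_s^2\norm{S_{i,s}-G_{i,s}}^2}{2\theta}.
\]
Its contribution is thus at most
$\Sigma\sigma_b^2/(2\theta)\le a\sigma_b\eta G/\theta\le a\sigma_b/2\le a\kappa\sigma_b$.

The fourth terms are orthogonal in $L^2$ across nodes and times. By
\eqref{eq:Y}, their second moments are at most $\alpha_s^2\sigma_b^2$. Since
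$\sum_j(W^l)_{ij}^2=1/n+\sum_j(W^l-J)_{ij}^2$, their weighted sum at node $i$
has second moment at most
\[
 \frac{\sigma_b^2\Sigma}n+a^2\sigma_b^2\sum_{l\ge0}\sum_j(W^l-J)_{ij}^2.
\]
Taking square roots and averaging over $i$, Minkowski's inequality bounds the
contribution by $\sigma_b\sqrt{\Sigma/n}+a\kappa\sigma_b$. In total,
\begin{equation}
 \big[\,|\Fb_t'|_1\big]_t\le2cu^*+2\beta.
 \label{eq:Fprime}
\end{equation}

\emph{Step 2: the barrier cost.} We have $|B_t|_1=\sum_{s<t}|\omega_s|_1$, and
\eqref{eq:cost-b} gives
\[
 \omega_{i,s}\le8\alpha_s\norm{U_{i,s}}\big(u_{i,s}+(Wu_s)_i\big)
 +4\alpha_s^2G\norm{G_{i,s}}+4Y_{i,s}^2.
\]
The event $\Omega_s$ and the vector $u_s$ are $\cF_s$-measurable. Minkowski's
inequality conditional on $\cF_s$ therefore bounds the node average of the
first term by $16\alpha_sGu^*$ in $[\cdot]_s$, and hence in $[\cdot]_t$. The sum
over $s$ is at most $32\eta Gu^*\le cu^*$.

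Since $|\hb|_1\le2\zeta$, the node average of $\norm{G_{i,s}}$ is at most
$\norm{\grad f(Q)}+2\zeta+L|u_s|_1$ on $\Omega_s$. The second term thus
contributes at most
\[
 8\eta aG(\sg+2\zeta+Lu^*)\le c\eta\sg+\beta+cu^*.
\]

For the third term, split $n^{-1}\sum_{s,i}Y_{i,s}^2$ into its conditional
means and a martingale. The means sum to at most
$\sigma_b^2\Sigma\le2\eta Ga\sigma_b\le a\kappa\sigma_b$. Since $Y_{i,s}\le1$,
the martingale has second moment at most
$n^{-2}\sum_{s,i}\E Y_{i,s}^2\le\sigma_b^2\Sigma/n$. This term therefore
contributes at most $4\beta$. In total,
\begin{equation}
 \big[\,|B_t|_1\big]_t\le2cu^*+c\eta\sg+5\beta.
 \label{eq:B}
\end{equation}

\emph{Step 3: closing the estimate.} By \eqref{eq:compare-a},
\eqref{eq:Fprime} and \eqref{eq:B},
\[
 u^*\le3\sD+(2+c)\eta\sg+7\beta+4cu^*.
\]
As $c<10^{-4}$, we obtain
\begin{equation}
 u^*\le4\sD+4\eta\sg+8\beta.
 \label{eq:ustar}
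\end{equation}
The sum of the right sides of \eqref{eq:Fprime} and \eqref{eq:B} is then at
most $16c\sD+17c\eta\sg+8\beta$. Inserting this in \eqref{eq:compare-a} gives
\eqref{eq:block-a}. Inserting it in \eqref{eq:compare-b}, with
$|(I-J)\Fb_t|_1\le2|\Fb_t'|_1$, gives \eqref{eq:block-b}.
\end{proof}

\subsection{Inexact descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $g=\norm{\grad f(Q)}$, so that $Ag\le1/10$. Since $\grad f(Q)$ is tangent,
$\nu(Q-A\grad f(Q))\le A^2g^2$. The projection therefore moves
$Q-A\grad f(Q)+E$ by at most $\norm E+A^2g^2$. It follows that
$Q'-Q=-A\grad f(Q)+E'$ with $\norm{E'}\le2\norm E+Ag/10$. By \eqref{eq:chord},
\begin{align*}
 f(Q')-f(Q)&\le-Ag^2+g\norm{E'}+LA^2g^2+L\norm{E'}^2\\
 &\le-0.79Ag^2+2g\norm E+0.8\norm E^2/A.
\end{align*}
Now use $2g\norm E\le Ag^2/4+4\norm E^2/A$.
\end{proof}

\section{Error accumulation and rate proofs}
\label{app:rates}

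\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat the clipped process of Section~\ref{sec:blocks}. The letter $C$
denotes numerical constants that do not depend on $c=c_q$.

Let $Q_m=\bar X_{k_m}$ and $\Delta_m=1_{\Omega_{k_m}}(f(Q_m)-\min_{\St}f)$.
For $m<M$, define $E_m$ by
$\widehat X_{k_{m+1}}=Q_m-A_{k_{m+1}}\grad f(Q_m)+E_m$, where
$A_{k_{m+1}}\in[\eta,2\eta]$ is the sum of the stepsizes in block $m$.
Lemma~\ref{lem:descent} with $E=0$ shows that
\begin{equation}
 f(Q)-\min_{\St}f\ge\tfrac\eta2\norm{\grad f(Q)}^2\qquad(Q\in\St).
 \label{eq:gap}
\end{equation}
For $m<M$ we claim that
\[
 \Delta_{m+1}\le\Delta_m-\tfrac\eta21_{\Omega_{k_m}}\norm{\grad f(Q_m)}^2
 +\tfrac5\eta1_{\Omega_{k_{m+1}}}\norm{E_m}^2.
\]
On $\Omega_{k_{m+1}}$ this is Lemma~\ref{lem:descent}. On
$\Omega_{k_m}\setminus\Omega_{k_{m+1}}$ it is \eqref{eq:gap}. Elsewhere both
sides vanish.

Take expectations and sum over $m<M$. Bound $\norm{E_m}$ by
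\eqref{eq:block-a}, and apply \eqref{eq:gap} to $\Delta_M$. This gives
\[
 \eta^2\sum_{m\le M}\sg_m^2\le2\eta\Delta
 +C\sum_{m\le M}\big(\sD_m^2+c^2\eta^2\sg_m^2+\beta_m^2\big).
\]
The triangle inequality in $\ell^2$, applied to \eqref{eq:block-b}, gives
\[
 \sum_{m\le M}\sD_m^2\le C\sD_0^2+C\sum_{m\le M}\big(c^2\eta^2\sg_m^2+\beta_m^2\big).
\]
Fix $c\le1/(5120q)$ small enough to absorb the terms $c^2\eta^2\sg_m^2$. Then
\begin{equation}
 \sum_{m\le M}(\eta^2\sg_m^2+\sD_m^2)
 \le C\Big(\eta\Delta+\sD_0^2+\sum_{m\le M}\beta_m^2\Big).
 \label{eq:sum}
\end{equation}

For $t$ in block $m$ we have
$\norm{\bar X_t-Q_m}\le2\norm{\widehat X_t-Q_m}\le2|u_t|_1$. Hence
\[
 \norm{\grad f(\bar X_t)}\le\norm{\grad f(Q_m)}+2L|u_t|_1,\qquad
 |\Xb_t-\bar\Xb_t|_1\le3|u_t|_1.
\]
By \eqref{eq:ustar} and $L\le1/\eta$, block $m$ contributes at most
$C\eta^{-1}(\eta^2\sg_m^2+\sD_m^2+\beta_m^2)$ to
$\sum_k\alpha_k\E[1_{\Omega_K}\Gamma_k]$.

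For $m\ge1$, the stepsizes in block $m-1$ are at least $\alpha_{k_m}$ and sum
to at least $\eta$. Therefore
\[
 \sum_{m\le M}\beta_m^2\le2H^2\Big(\alpha_0^2+\frac1\eta\sum_{k<K}\alpha_k^3\Big)
 +\frac{2\sigma_b^2}n\sum_{k<K}\alpha_k^2.
\]
Together with \eqref{eq:sum} and $\eta=c/L$, this proves the first inequality
of \eqref{eq:main} for every event $\Omega\subseteq\Omega_K$.

To bound $\mathcal E_0$, note that $|W^t\hb|_1\le2G\cdot4^{-\lfloor t/\tau\rfloor}$
and $\sum_j(W^t-J)_{ij}^2\le2\cdot4^{-\lfloor t/\tau\rfloor}$. Thus
$\zeta\le\frac83G\tau$, $\kappa^2\le\frac83\tau$ and $H\le5G\tau$. It follows
that $\alpha_0H\le5\eta G\le R/2$. Since $D_1(\Xb_0)\le R/4$, we get
$\mathcal E_0\le\Delta+LR^2$.

It remains to choose $\Omega$. In case (iii) take $\Omega=\Omega_K$ and use
Lemma~\ref{lem:tube}. In case (i), almost surely
$\norm{\alpha_kS_{i,k}}\le\theta/2$ and $\ell_{i,t}\le2\eta G\le R/640$. No
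step is clipped, and $\Prob(\Omega_K)=1$.

In case (ii), run the clipped and unclipped algorithms on the same samples.
Let $\Omega$ be the part of $\Omega_K$ on which the clipped run clips no step.
On $\Omega$ the two runs coincide. A step is clipped only if
$\alpha_k\norm{S_{i,k}-G_{i,k}}>\theta/2$, which has probability at most
$(2\alpha_0\sigma_q/\theta)^q$ by Markov's inequality. The variance is at most
$\sigma_q^2$, so Lemma~\ref{lem:tube} also holds with
$\min\{\sigma_b,\sigma_q\}$ in place of $\sigma_b$. A union bound gives
$\Prob(\Omega^c)\le2nK(2\alpha_0\sigma_q/\theta)^q$, as required.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:dim} and~\ref{cor:rate}]
For the diminishing schedule, insert $\sum_k\alpha_k\ge\alpha_0\sqrt K$,
$\sum_k\alpha_k^2\le\alpha_0^2(1+\log K)$ and $\sum_k\alpha_k^3\le3\alpha_0^3$
in \eqref{eq:main}. For a constant stepsize $\alpha$, dividing \eqref{eq:main}
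by $\alpha K$ gives the bound
\[
 O\Big(\frac1{\alpha K}+\frac{\alpha\sigma^2}{nb}+\alpha^2H^2\Big).
\]
Bound $1/\alpha$ by the sum of the reciprocals of the entries in the minimum
that defines $\alpha$. Bound the other two terms using the second and third
entries of $\alpha_K$. This gives the rates, and the probability in case (ii)
follows directly from the choice of stepsize. If $K\ge n^2$, then
$\alpha_K\sigma_b\le K^{-1/4}$ and $nK\le K^{3/2}$. With $q=10$, the failure
probability in case (iii) is therefore $O(1/K)$.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

Write $X=(x,y)\in\R^2$, $Q=(1,0)$ and $e_2=(0,1)$. Then
$P_Xe_2=e_2-yX$, and $\phi(X)=(1-N/3)X$ with $N=x^2+y^2-1$. Unless stated
otherwise, all nodes start at $Q$.

All objectives below have the form $\varphi(y)$, where $|\varphi'|\le1$ and
$\varphi'$ is $2$-Lipschitz for $|y|\le1+R$. Such objectives satisfy the
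regularity conditions with $G=1$ and $L=40$. Indeed, $\varphi'(y)(e_2-yX)$ is
$5$-Lipschitz on the disc of radius $1+R$. Inequality \eqref{eq:chord} follows
from Taylor's theorem and the identity $\ip X{X'-X}=-\frac12\norm{X'-X}^2$ for
unit vectors $X,X'$.

\subsection{Small and large stepsizes}

Take $f_i=y$ with exact gradients. By \eqref{eq:compare-a}, \eqref{eq:cost-a}
and induction, $|u_k|_\infty\le4\alpha k\le R$ whenever $\alpha k\le1/160$. At
these times $\norm{\grad f(\bar X_k)}^2\ge1/2$. Hence, on any network,
\begin{equation}
 \frac1K\sum_{k<K}\norm{\grad f(\bar X_k)}^2
 \ge\frac12\min\Big\{1,\frac1{160\alpha K}\Big\}.
 \label{eq:slow}
\end{equation}
For the same problem $X_{i,1}=(1,-\alpha)$. A stepsize that achieves any
accuracy therefore satisfies $\alpha<5$.

Now let $q<\infty$ and $\alpha\sigma\ge5(nK)^{-1/q}$. Let $\chi$ be a smooth
function equal to $1$ for $\norm X\le2$ and to $0$ for $\norm X\ge3$. Use the
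sample loss $z\,y\,\chi(X)$, where $z$ takes each of the values $\pm5/\alpha$
with probability $1/(2nK)$ and is zero otherwise. Then $f_i=0$ and
$\E|z|^q\le\sigma^q$, so the problem belongs to $\mathcal P$.

The nodes stay at $Q$ until the first nonzero sample, which produces the
iterate $(1,\pm5)$. This happens within $K$ iterations with probability
$1-(1-\frac1{nK})^{nK}\ge1-1/e$. A stepsize that achieves any accuracy
therefore satisfies
\begin{equation}
 \frac1{\alpha K}>\frac{\sigma(nK)^{1/q}}{5K}.
 \label{eq:safe}
\end{equation}
Suppose also that $w_0\ge2/3$, and let node $i$ have the largest norm $s\ge5$
at some time. Its sample gradient vanishes. Moreover,
$\norm{\phi(X_i)}=s(s^2-4)/3\ge\norm{\phi(X_j)}$ for all $j$. Its next iterate
thus has norm at least $(2w_0-1)s(s^2-4)/3\ge2s$. This proves the divergence
claim of Theorem~\ref{thm:lower}.

\subsection{Noise and heterogeneity}

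\begin{lemma}
\label{lem:floor}
Let $\mu=w_0/30$, $\alpha<5$ and $\alpha\mu K\ge4$. There is a problem in
$\mathcal P$ for which, with probability at least $1/8$,
\[
 \frac1K\sum_{k<K}\norm{\grad f(\bar X_k)}^2
 \ge c\Big(\frac{\alpha\sigma^2}n+\min\{\alpha,1/\tau\}^2H^2\Big),
\]
where $c>0$ depends only on $w_0$.
\end{lemma}

The instance is a quadratic with different curvatures on the two sides of its
minimizer, which turns disagreement into bias. This device comes from lower
bounds for local SGD \citep{Woodworth2020,Glasgow2022}. The barrier shows that
landing cannot cancel the bias.

\begin{proof}
Let $\rho\le1/100$ be a small numerical constant and
$\vartheta=\alpha\mu\le w_0/6$. Below, $C$ denotes numerical constants
independent of $\rho$. Let $\varepsilon_{i,k}$ be independent uniform signs,
and define
\[
 \varphi'(y)=\mu\big(y+\tfrac12|y|\big),\qquad
 z_{i,k}=\frac{\mu\rho}8(h_i+\sigma\varepsilon_{i,k}).
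\]
The sample loss is $\varphi(y)+z_{i,k}y$. Thus $f=\varphi(y)$ and
$U_{i,k}=a_{i,k}e_2$, where $a_{i,k}=\varphi'(y_{i,k})+z_{i,k}$.

This problem meets all conditions of $\mathcal P$, except that $\varphi$ is
only $C^{1,1}$. To obtain a $C^2$ instance, replace $|y|$ by
$\sqrt{y^2+\iota^2}-\iota$. The finitely many trajectories of length $K$
depend continuously on $\iota$. For small $\iota>0$, the bound proved below for
$\iota=0$ therefore persists up to a factor of $2$.

\emph{Step 1: confinement.} We show that all iterates lie in the convex set
$\mathcal K=\{|y|\le\rho x,\ |x-1|\le\rho\}$. Suppose this holds at time $k$.
Then $|a_{i,k}|\le2\mu\rho$. The identity
\[
 x(1-N/3)-1=(x-1)\big(1-x(x+1)/3\big)-xy^2/3
\]
gives $|x_{i,k+1}-1|\le\rho/2+\rho^2\le\rho$.

For either sign, the linear function $l(X)=\rho x\mp y$ is nonnegative on
$\mathcal K$, and $l(\phi(X))\ge l(X)/2$ there. With $l_i=l(X_{i,k})$, we get
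\[
 l(X_{i,k+1})\ge\tfrac12w_0l_i\pm\alpha a_{i,k}(1\pm y_{i,k}l_i).
\]
The slopes of $\varphi'$ lie in $[\mu/2,3\mu/2]$, and
$|z_{i,k}|\le\mu\rho/4$. Hence
\[
 \pm a_{i,k}\ge\pm\varphi'(\pm\rho x_{i,k})-\tfrac32\mu l_i-\tfrac14\mu\rho
 \ge-\tfrac32\mu l_i.
\]
Since $0\le1\pm y_{i,k}l_i\le2$, it follows that
$l(X_{i,k+1})\ge(w_0/2-3\vartheta)l_i\ge0$. This proves confinement, and in
particular $|u_k|_\infty\le R$ for all $k$.

\emph{Step 2: the linear response.} Define
\[
 \gamma_T=\alpha\,\E\Big|\sum_{s<T}W^sz_s\Big|_1,\qquad
 T_0=\lfloor1/\vartheta\rfloor,\qquad \gamma=\max_{1\le T\le T_0}\gamma_T.
\]
Khinchin's inequality \citep{Szarek1976} states that
$\E|Y|\ge(\E Y^2/2)^{1/2}$ for a linear combination $Y$ of independent uniform
signs. It remains true if a constant is added to $Y$, as one sees by
multiplying by a further independent sign. Therefore
\[
 \gamma_T\ge\frac{\alpha\mu\rho}{8\sqrt2\,n}\sum_i
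 \Big[\Big(\sum_{s<T}W^sh\Big)_i^2+\frac{\sigma^2T}n
 +\sigma^2\sum_{s<T}\sum_j(W^s-J)_{ij}^2\Big]^{1/2}.
\]
Taking $T=T_0$ gives $\gamma\ge c\sigma\sqrt{\alpha/n}$.

Now take $T=\tau$. We have
$\sum_{s<\tau}W^sh=(I-W^\tau)\sum_{s\ge0}W^sh$, and this vector has
$|\cdot|_1$-norm at least $\frac34\zeta_h$. Also $\norm{W^\tau-J}_2\le1/4$, so
the terms with $s<\tau$ make up at least $15/16$ of
$\sum_{s\ge0}\sum_j(W^s-J)_{ij}^2$. Hence $\gamma_\tau\ge c\alpha H$. The
sequence $\gamma_T$ is subadditive because $W$ is nonexpansive. Thus
$\gamma_\tau\le\lceil\tau/T_0\rceil\gamma\le(1+\alpha\tau)\gamma$, and
\begin{equation}
 \gamma^2\ge c\Big(\frac{\alpha\sigma^2}n+\min\{\alpha,1/\tau\}^2H^2\Big).
 \label{eq:gamma}
\end{equation}
Since $\E|h_i+\sigma\varepsilon|=\max\{|h_i|,\sigma\}$, we also have
$\alpha|z_k|_1\le2\gamma_1\le2\gamma$ for every outcome.

\emph{Step 3: the nonlinear remainder.} Let $\sS_t=\sum_{k<t}|y_k|_1$. On
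$\mathcal K$ we have $\norm{X-Q}\le|y|+|x^2-1|\le2|y|+\nu(X)$. We also know
that $|a_k|_\infty\le2\mu\rho$ and $\alpha|a_k|_1\le|y_k|_1+2\gamma$. Hence
\eqref{eq:cost-b} gives
\[
 |\omega_k|_1\le C\rho\vartheta\big(|y_k|_1+|\nu_k|_1+\gamma\big).
\]
Averaging \eqref{eq:budget} over the nodes, with $\psi_0=0$, gives
$\sum_{k<t}|\nu_k|_1\le2\sum_{k<t}|\omega_k|_1$. For small $\rho$ it follows
that $\sum_{k<t}|\nu_k|_1\le C\rho\vartheta(\sS_t+t\gamma)$.

With $|y_k|$ taken entrywise, the second coordinates satisfy
\begin{equation}
 y_{k+1}=Wy_k-\vartheta\big(y_k+\tfrac12|y_k|\big)-\alpha z_k+d_k,\qquad
 d_{i,k}=\alpha a_{i,k}y_{i,k}^2-\frac13\sum_jw_{ij}y_{j,k}N_{j,k}.
 \label{eq:y}
\end{equation}
Since $|d_k|_1\le\rho\vartheta|y_k|_1+|\nu_k|_1$, we conclude that
\begin{equation}
 \sum_{k<t}|d_k|_1\le C\rho\vartheta(\sS_t+K\gamma)\qquad(t\le K).
 \label{eq:d}
\end{equation}

\emph{Step 4: the nodes spread out.} Let $T\le T_0$ attain the maximum in
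$\gamma$. Let $t_0=\lceil K/2\rceil$, so that $t_0-T\ge K/4$. Put
\[
 Z=\sum_{0\le k<t_0-T}\alpha\Big|\sum_{s<T}W^{T-1-s}z_{k+s}\Big|_1.
\]
Then $\E Z\ge K\gamma/4$. Minkowski's and Khinchin's inequalities give
$\E Z^2\le2(\E Z)^2$. By the Paley--Zygmund inequality, $Z\ge K\gamma/8$ with
probability at least $1/8$. We work on this event from now on.

Unrolling \eqref{eq:y} from $k$ to $k+T$ bounds the $k$th term of $Z$ by
\[
 |y_{k+T}|_1+|y_k|_1+\sum_{s<T}\big(\tfrac32\vartheta|y_{k+s}|_1+|d_{k+s}|_1\big).
\]
Summing over $k$, and using $\vartheta T\le1$ and \eqref{eq:d}, gives
$Z\le4\sS_{t_0}+C\rho(\sS_{t_0}+K\gamma)$. For small $\rho$ we obtain
$\sS_{t_0}\ge K\gamma/50$. After decreasing $\rho$ once more, \eqref{eq:d}
gives $\sum_{k<t}|d_k|_1\le\vartheta\sS_t/4$ for all $t_0\le t\le K$.

\emph{Step 5: spread creates bias.} Let $\widehat y_k$ be the mean of $y_k$,
and put $\mathsf m=K^{-1}\sum_{k<K}|\widehat y_k|$. Averaging \eqref{eq:y} over
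the nodes and summing over $k<t$ gives
\[
 \frac\vartheta2\sS_t\le|\widehat y_t|+\vartheta K\mathsf m+\frac\vartheta4\sS_t
 \qquad(t_0\le t\le K).
\]
There are at least $K/3$ integers in $[t_0,K)$, so one of them has
$|\widehat y_t|\le3\mathsf m$. For this $t$,
\[
 \frac{K\gamma}{50}\le\sS_t\le\frac{12\mathsf m}\vartheta+4K\mathsf m\le7K\mathsf m.
\]
Finally, $\widehat X_k\in\mathcal K$ implies
$\norm{\grad f(\bar X_k)}\ge\mu|\widehat y_k|/4$. By Jensen's inequality, the
average squared gradient norm is at least
$(\mu\mathsf m/4)^2\ge c\gamma^2$. The lemma follows from \eqref{eq:gamma}.
\end{proof}

\subsection{The exact rate and the stepsize cap}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The condition $K\ge\tau^3/H^2$ implies both
\begin{equation}
 \frac\tau K\le\Big(\frac HK\Big)^{2/3}\qquad\text{and}\qquad
 \Big(\frac HK\Big)^{2/3}\le\frac{H^2}{\tau^2}.
 \label{eq:range}
\end{equation}
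Problems in $\mathcal P$ have $\norm{\grad f}\le1$ and $\Delta\le\pi$. The upper
bound therefore follows from Corollary~\ref{cor:rate} with $\epsilon=0.05$ and
the first inequality in \eqref{eq:range}.

Conversely, suppose that $\alpha$ achieves accuracy $\mathsf r$. Then
$\alpha<5$, and \eqref{eq:slow} gives $\mathsf r\ge c\min\{1,1/(\alpha K)\}$.
If $\alpha\mu K<4$, then $\mathsf r\ge c$ and we are done. Otherwise
Lemma~\ref{lem:floor} applies. Its event meets any event of probability at
least $0.95$ in a set of probability at least $0.075$. Hence
\[
 \mathsf r\ge c\Big(\frac1{\alpha K}+\frac{\alpha\sigma^2}n
 +\min\{\alpha,1/\tau\}^2H^2\Big).
\]
The first two terms sum to at least $\sigma/\sqrt{nK}$. The first and third
sum to at least $(H/K)^{2/3}$. This follows from the arithmetic--geometric
mean inequality if $\alpha\le1/\tau$, and from \eqref{eq:range} otherwise. For
$q<\infty$, inequality \eqref{eq:safe} supplies the last term of the theorem.
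For $q=\infty$ that term is $\sigma/K\le(\sigma/K)^{2/3}\le2(H/K)^{2/3}$, so it
is already covered. The divergence claim was proved after \eqref{eq:safe}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
Since $W^t-J=(1-\delta)^t(I-J)$, we have $\tau=\Theta(1/\delta)$. For
$\alpha<4\delta$ the claim follows from \eqref{eq:slow}. For
$\alpha\ge4\delta$, put
\[
 \rho=10^{-3},\qquad s=\frac{\delta\rho}{1-\delta\rho^2},\qquad
 x=\sqrt{1-\rho^2-3s\rho},\qquad
 \varphi'(y)=-\frac s{\alpha\rho}\,y+\frac{\rho^2-y^2}2.
\]
Then $|\varphi'|\le1$ and $|\varphi''|\le2$ for $|y|\le1+R$. Let
$f_i=\varphi(y)$ with exact gradients. Start half of the nodes at $(x,\rho)$
and the others at $(x,-\rho)$. This stack has
$D_\infty(\Xb_0)=\rho+24s\rho\le R/4$.

Landing multiplies each block by $1+s\rho$, and
$\alpha\varphi'(\pm\rho)=\mp s$. One iteration therefore maps $(x,\pm\rho)$ to
\[
 (1+s\rho)\big(x,\pm(1-\delta)\rho\big)+\big(-s\rho x,\pm s(1-\rho^2)\big)
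 =(x,\pm\rho).
\]
The stack is a fixed point, so $\bar X_k=Q$ and
$\norm{\grad f(\bar X_k)}=\rho^2/2$ for every $k$.
\end{proof}

\end{document}
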